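# On the Minimax Rate for Testing the Dependence of Two Volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a dependence between two latent volatilities can be detected from prices sampled at step $\Delta_n$ on $[0,T]$. Dependence is measured by the $L^2$ distance between the joint density of the log-volatilities and the product of its marginals. The log-volatilities form a uniformly elliptic Itô semimartingale with bounded coefficients and jumps of bounded intensity, the Brownian loadings are $1/2$-Hölder in mean square, and the returns are stationary and $\beta$-mixing. Prices may have leverage, stochastic correlation, irregular drift and jumps of index below one. Over this class the minimax separation rate is $T^{-1/2}+\Delta_n^{1/4}$, with no condition linking $T$ and $\Delta_n$. Nonparametric dependence is therefore detectable at the parametric rate exactly when $T\Delta_n^{1/2}$ is bounded. The second term is a limit of identification. Without price drift it persists up to a logarithmic factor, for spans polynomial in $1/\Delta_n$. We also give a rate-attaining randomization test. It has a finite-sample level bound when the staggered returns of the two assets are independent under the null.

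## 1. Introduction

High-frequency prices make it possible to study the distribution of volatility, although volatility is never observed. Todorov and Tauchen (2012) estimated its Laplace transform. Li, Todorov and Tauchen (2013) and Christensen, Thyrsgaard and Veliyev (2019) estimated its occupation measure and distribution function.

For risk management the joint behavior of several volatilities matters as well. Feng, Jiang, Liu and Meng (2025) estimate the joint Laplace transform of two volatilities. They pair each return of one asset with the next return of the other, which removes the effect of price correlation, and they derive a test of independence when $T\to\infty$ and $T\Delta_n\to0$. Christensen, Liu, Liu and Potiron (2026) estimate the copula of the volatilities and test its shape, under conditions that require $T\Delta_n^{1/2}\to0$. These results give limit laws and consistent tests. They do not say how much dependence a test is guaranteed to find, or how much must escape every test.

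We answer both questions for the class of models described in Section 2. Let $p$ be the density of $(\log\sigma^X_t,\log\sigma^Y_t)$, with marginals $p_X$ and $p_Y$, and put

$$
\mathfrak d=\|p-p_X\otimes p_Y\|_{L^2(\mathbb R^2)},\qquad r_{T,n}=T^{-1/2}+\Delta_n^{1/4}.
$$

We show that $\mathfrak d$ can be estimated with error $O_P(r_{T,n})$, uniformly over the class, and that $r_{T,n}$ is the minimax rate for testing independence. In contrast, dependence of size $1/\log T$ can change the joint Laplace transform by only $O(T^{-3})$.

The term $T^{-1/2}$ has no analogue for independent data. For $n$ observed pairs whose density has Sobolev smoothness $s$, the optimal separation is $n^{-s/(2s+1)}$ (Berrett, Kontoyiannis and Samworth, 2021; Albert et al., 2022). Heuristically, a diffusive path averages an oscillation of frequency $\lambda$ with variance $1/(T|\lambda|^2)$, and the square of this variance is integrable at infinity in the plane. We make this rigorous without a Markov property by using Krylov's $L^d$ estimate, which for two volatilities is an $L^2$ estimate.

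Gains from continuous-time observation are known in density estimation (Castellana and Leadbetter, 1986; Dalalyan and Reiß, 2007) and in tests for observed scalar diffusions (Kutoyants, 2010). Yao et al. (2026) and Boguslavskaya (2027) study the independence of directly observed processes.

Several of our tools are borrowed. The statistic is a Gaussian kernel dependence measure (Gretton et al., 2005), split across samples as in Shekhar, Kim and Ramdas (2023) and calibrated by sign changes as in Canay, Romano and Shaikh (2017). It resembles the intersection local time of two planar paths (Geman, Horowitz and Rosen, 1984). The staggering is due to Feng et al. (2025). The bias bound iterates the coefficient freezing of Fournier and Printems (2010). One lower bound hides a change of variance in the drift, much as Jacod and Reiß (2014) hide one in the jumps.

Section 2 gives the model and the statistic. Section 3 bounds its error and calibrates the test. Section 4 establishes the optimal rate, and Section 5 concludes. All proofs are in the Appendix.

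## 2. Setup

Let $B$ be a standard Brownian motion of any finite dimension on $(\Omega,\mathcal F,(\mathcal F_t)_{t\in\mathbb R},\mathbb P)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The log-prices $Z=X,Y$ and the log-volatility $V=(V^X,V^Y)=(\log\sigma^X,\log\sigma^Y)$ satisfy

$$
dZ_t=\sigma^Z_{t-}\big(\mu^Z_t\,dt+dW^Z_t+dJ^Z_t\big),\qquad dW^Z_t=e^Z_t\,dB_t,\qquad dV_t=b_t\,dt+v_t\,dB_t+dJ^V_t .
$$

The coefficients are progressively measurable, and $e^X_t,e^Y_t$ are unit row vectors. The loadings $\Theta_t=(v_t,e^X_t,e^Y_t)$ describe the volatility of volatility, the leverage and the price correlation. We observe the returns $\Delta_i^nZ=Z_{i\Delta_n}-Z_{(i-1)\Delta_n}$ for $1\le i\le T/\Delta_n$. Fix $K\ge1$ and $\gamma\in(0,1)$.

**Assumption 1.** The processes $J^X,J^Y,J^V$ are the sums of their jumps. For all $t$ and $0<u\le1$,

$$
\mathbb E_t\sum_{t<s\le t+u}\Big\{\mathbf 1_{\{\Delta J^V_s\ne0\}}+\big(|\Delta J^X_s|+|\Delta J^Y_s|\big)^\gamma\wedge1\Big\}\le Ku .
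$$

Moreover, $\mathbb E_t(\mu^Z_u)^2\le K$ whenever $t\in\Delta_n\mathbb Z$ and $u\ge t$.

Price jumps may thus be infinitely active. Large jumps need no moments, and common jumps are allowed.

**Assumption 2.** We have $|b_t|\le K$, $|v_t|\le K$ and $v_tv_t^\top\ge K^{-1}I_2$. Moreover, $\mathbb E_t|\Theta_{t+u}-\Theta_t|^2\le Ku$ for $0<u\le1$.

The last condition holds when $\Theta$ is an Itô process with bounded coefficients. The uniform bounds are restrictive: they cover Ornstein–Uhlenbeck log-volatility only after its drift is truncated, and they exclude the Heston model.

**Assumption 3.** The law of $V_t$ does not depend on $t$. The sequence $(\Delta^n_iX,\Delta^n_iY)_{i\in\mathbb Z}$ is stationary, and $\beta(t)\le K(1+t)^{-3}$. Here $\beta(t)$ is the $\beta$-mixing coefficient between the returns ending by time $0$ and those starting at or after time $t$.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. Lemma 1 below shows that $p$ exists and that $\mathfrak d<\infty$. For every Borel set $A$, the joint and product laws of $V_t$ give $A$ probabilities that differ by at most $\mathfrak d\,\mathrm{Leb}(A)^{1/2}$.

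We now define the statistic. Put

$$
\delta=\Delta_n^{1/4},\qquad k=\lceil\Delta_n^{-1/2}\rceil,\qquad h=2k\Delta_n\asymp\delta^2,\qquad c_1=\sqrt{\pi/2}.
$$

On the block $[jh,(j+1)h]$ we use the odd returns of $X$ and the even returns of $Y$:

$$
\hat V^X_j=\log\Big(\frac{c_1}{k\sqrt{\Delta_n}}\sum_{i=1}^k|\Delta^n_{2kj+2i-1}X|\Big),\qquad
\hat V^Y_j=\log\Big(\frac{c_1}{k\sqrt{\Delta_n}}\sum_{i=1}^k|\Delta^n_{2kj+2i}Y|\Big).
$$

Fix an integer $q\ge2$ and let $N=\lfloor T/(4qh)\rfloor$. Form $2q$ batches of $N$ consecutive blocks, separated by gaps of $N$ blocks. Write $\hat V^Z_{l,j}$ for the $j$th estimate in batch $l$. Let $\varphi_\delta$ be the centered Gaussian density with variance $\delta^2$ in each coordinate, with $\varphi_\delta(\pm\infty)=0$. For $i=1,\dots,q$, set

$$
G_i(x,y)=\frac1{2N}\sum_{j=1}^N\big[\varphi_\delta(x-\hat V^X_{2i-1,j})-\varphi_\delta(x-\hat V^X_{2i,j})\big]\big[\varphi_\delta(y-\hat V^Y_{2i-1,j})-\varphi_\delta(y-\hat V^Y_{2i,j})\big].
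$$

Each $G_i$ estimates $p-p_X\otimes p_Y$. Our estimators of $\mathfrak d^2$ are

$$
S_{ij}=\iint G_i(x,y)\,G_j(x,y)\,dx\,dy,\qquad i\ne j .
$$

They are finite sums of Gaussian kernels and need no numerical integration.

## 3. Asymptotic results

**Theorem 1.** *Let $\varepsilon\in(0,1)$. There are $C,T_0,\Delta_0>0$, depending only on $(K,\gamma,q,\varepsilon)$, with the following property. For all $T\ge T_0$, all $\Delta_n\le\Delta_0$ and every model in $\mathcal P$, with probability at least $1-\varepsilon$,*

$$
\max_{i\ne j}|S_{ij}-\mathfrak d^2|\le C\,r_{T,n}(\mathfrak d+r_{T,n})
\qquad\text{and}\qquad
\big|\sqrt{S_{12}\vee0}-\mathfrak d\big|\le C\,r_{T,n}.
$$

Rejecting independence when $S_{12}>Cr_{T,n}^2$ therefore gives a test that is valid on all of $\mathcal P$. Its threshold depends on $K$. A calibration that needs no such constant is given by the sign-change $p$-value

$$
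\hat\pi=2^{-q}\,\#\Big\{\epsilon\in\{-1,1\}^q:\ \sum_{i\ne j}\epsilon_i\epsilon_jS_{ij}\ge\sum_{i\ne j}S_{ij}\Big\}.
$$

**Theorem 2.** *Let $\alpha\in(0,1)$.*

*(i) Suppose that the returns are stationary and that the sequence $(\Delta^n_{2i-1}X)_i$ is independent of $(\Delta^n_{2i}Y)_i$. Then, for every $\Delta_n$ and every $T\ge4qh$,*

$$
\mathbb P(\hat\pi\le\alpha)\le\alpha+2q\,\beta\big(T/(8q)\big).
$$

*(ii) Suppose that $2^{1-q}\le\alpha$. In the setting of Theorem 1, there is a constant $C'$ such that $\mathbb P(\hat\pi\le\alpha)\ge1-\varepsilon$ for every model in $\mathcal P$ with $\mathfrak d\ge C'r_{T,n}$.*

For $\alpha=0.05$ one may take $q=6$. Part (i) does not use Assumptions 1 and 2. Its independence condition holds in the following null models.

**Proposition 1.** *Suppose that $dZ_t=dZ'_t+c^Z_t\,dL^Z_t$ for $Z=X,Y$, where $(X',c^X)$ is independent of $(Y',c^Y)$. Suppose that, given a $\sigma$-field $\mathcal G$ containing these processes, $(L^X,L^Y)$ has independent increments and each coordinate is a Lévy process with a nonrandom law. Then $(\Delta^n_{2i-1}X)_i$ and $(\Delta^n_{2i}Y)_i$ are independent.*

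**Remark 1.** Proposition 1 allows any $\mathcal G$-measurable price correlation and common Lévy jumps. It also allows leverage between each asset and its own volatility, which is placed in $Z'$. It does not allow price shocks of one asset to drive the volatility of the other. In that case only the threshold test is shown to be valid.

## 4. Optimal rate under joint infill and long time span

We begin with the limit that the sampling interval imposes. In this section $K\ge K_0$, where $K_0$ is an absolute constant.

**Theorem 3.** *There are $c,C,\Delta_0>0$, depending only on $(K,\gamma)$, such that the following statements hold for $\Delta_n\le\Delta_0$.*

*(i) There are two models in $\mathcal P$ under which the entire sequence of returns has the same law. In the first, $\sigma^X$ and $\sigma^Y$ are independent processes. In the second, $\mathfrak d\ge c\Delta_n^{1/4}$.*

*(ii) If two models in $\mathcal P$ give the returns the same law, then their values of $\mathfrak d$ differ by at most $C\Delta_n^{1/4}$.*

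The null hypothesis may be either "$\mathfrak d=0$" or the stronger statement "$\sigma^X$ and $\sigma^Y$ are independent processes". Fix $\alpha\in(0,1/2)$. For $\mathcal Q\subset\mathcal P$, let $\rho^*(\mathcal Q)$ be the infimum of all $\rho$ for which some test, based on the returns in $[0,T]$, has:

- rejection probability at most $\alpha$ at every null model in $\mathcal Q$;
- rejection probability at least $1-\alpha$ at every model in $\mathcal Q$ with $\mathfrak d\ge\rho$.

The first model of Theorem 3(i) has an irregular price drift. To separate the role of this drift, let $\mathcal P_0\subset\mathcal P$ consist of the models without price drift or jumps in which $W^X$, $W^Y$ and $V$ are mutually independent.

**Theorem 4.** *The following statements hold for either null hypothesis, for all $T\ge T_0$ and $\Delta_n\le\Delta_0$. The constants depend only on $(K,\gamma,\alpha)$, and in (ii) also on $a$.*

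*(i) We have*

$$
c\,\big(T^{-1/2}+\Delta_n^{1/4}\big)\le\rho^*(\mathcal P)\le C\,\big(T^{-1/2}+\Delta_n^{1/4}\big).
$$

*(ii) If $T\le\Delta_n^{-a}$ for a fixed $a>0$, then*

$$
c\,\Big(T^{-1/2}+\frac{\Delta_n^{1/4}}{\log^{3/2}(1/\Delta_n)}\Big)\le\rho^*(\mathcal P_0)\le C\,\big(T^{-1/2}+\Delta_n^{1/4}\big).
$$

Thus $\rho^*(\mathcal P)\asymp T^{-1/2}$ if and only if $T\Delta_n^{1/2}=O(1)$. Beyond this point a longer record does not improve the rate. The Laplace transform, on the other hand, can be almost unchanged by a much stronger dependence.

**Proposition 2.** *For every large $T$ there is a model in $\mathcal P_0$ with $\mathfrak d\ge c/\log T$ and*

$$
\sup_{u,v\ge0}\Big|\mathbb E e^{-u(\sigma^X_t)^2-v(\sigma^Y_t)^2}-\mathbb E e^{-u(\sigma^X_t)^2}\,\mathbb E e^{-v(\sigma^Y_t)^2}\Big|\le CT^{-3}.
$$

**Remark 2.** The statistic of Feng et al. (2025) estimates the difference in Proposition 2 at rate $T^{-1/2}$. Their condition $T\Delta_n\to0$ does not conflict with Theorem 4, which concerns all forms of dependence simultaneously.

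## 5. Conclusion

Over the class $\mathcal P$, the smallest uniformly detectable dependence between two volatilities has order $T^{-1/2}+\Delta_n^{1/4}$, and an explicit kernel statistic attains it. The results are theoretical, and we report no numerical study. We have not treated unbounded volatility drift, microstructure noise, asynchronous sampling or more than two volatilities. The logarithmic gap in Theorem 4(ii) also remains open.

## 6. Appendix: proofs

We write $\Delta=\Delta_n$ and take it small. The constants $c,C>0$ may change from line to line and are uniform over $\mathcal P$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure, and $\|\cdot\|_m$ to $L^m$ of a probability. Put $\Phi_j(x)=\varphi_\delta(x-\hat V_j)$ for $x\in\mathbb R^2$.

For $\ell>0$ let $\omega_\ell(z)=\ell^{-2}(1+|z|/\ell)^{-3}$ and $f^*_\ell=\omega_\ell*|f|$. Young's inequality and the triangle inequality give

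$$
\|f^*_\ell\|\le C\|f\|,\qquad \sup f^*_\ell\le C\|f\|/\ell,\qquad f^*_\ell(x+y)\le(1+|y|/\ell)^3f^*_\ell(x). \tag{1}
$$

The last inequality also holds with $\omega_\ell$ in place of $f^*_\ell$.

**Lemma 1.** *For $f\in L^2(\mathbb R^2)$, we have $\mathbb E_t\int_t^{t+2}|f(V_u)|\,du\le C\|f\|$ and $\mathbb E|f(V_t)|\le C\|f\|$.*

*Proof.* Krylov (1980, Chapter 2, §3, Theorem 4) proves the following. If $x_u$ is a continuous Itô process in $\mathbb R^d$ with bounded drift and a bounded, uniformly elliptic diffusion matrix, then $\mathbb E\int_0^\infty e^{-u}|f(x_u)|\,du\le C\|f\|_{L^d}$. The constant depends only on $d$ and these bounds.

Apply this conditionally at $t$ and at each jump time of $V$ in $(t,t+2]$, to the process continued from that time without jumps. The expected number of such jumps is at most $2K$, which gives the first bound. The second follows because the law of $V_t$ is constant. ∎

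Let $\theta=(v,e^X,e^Y)$ be a possible value of $\Theta_t$, and let $v^X,v^Y$ be the rows of $v$. Define

$$
\xi^X(\theta)=\frac1k\sum_{i=1}^k\Big\{v^X(B_{(2i-2)\Delta}-B_0)+\frac{c_1|e^X\Delta^n_{2i-1}B|}{\sqrt\Delta}-1\Big\}.
$$

Define $\xi^Y(\theta)$ with $v^Y,e^Y$ and both indices increased by one. The vector $\xi(\theta)$ is independent of $\mathcal F_0$. Since the terms $c_1|e^X\Delta^n_{2i-1}B|/\sqrt\Delta-1$ are centered and independent,

$$
\mathbb E\xi(\theta)=0,\qquad\|\xi(\theta)\|_m\le C_m\delta,\qquad\|\xi(\theta)-\xi(\theta')\|_2\le C\delta|\theta-\theta'|. \tag{2}
$$

**Lemma 2.** *Let $f\in L^2(\mathbb R^2)$ and $g=\varphi_\delta*f$, so that $\langle\Phi_j,f\rangle=g(\hat V_j)$. Then*

$$
\mathbb E_{jh}|g(\hat V_j)|\le Cf^*_\delta(V_{jh})+C\|f\|, \tag{3}
$$

$$
\big|\mathbb Eg(\hat V_0)-\mathbb Eg(V_0+\xi(\Theta_0))\big|\le C\delta\|f\|. \tag{4}
$$

*Proof.* Take $j=0$. Probabilities and norms in Steps 1 and 2 are conditional on $\mathcal F_0$.

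*Step 1: expansion.* Let $V^c_u=V_0+\int_0^ub_s\,ds+\int_0^uv_s\,dB_s$ and $\bar\sigma_u=\exp(V^{c,X}_u-V^X_0)$. Put

$$
R^X=\frac{c_1}{k\sqrt\Delta}\sum_{i=1}^k\Big|\int_{(2i-2)\Delta}^{(2i-1)\Delta}\bar\sigma_u\,dW^X_u\Big|,
$$

and define $R^Y$ likewise from the even intervals. We claim that, coordinatewise,

$$
\|R-1\|_m\le C_m\delta,\qquad\|R-1-\xi(\Theta_0)\|_2\le C\delta^2. \tag{5}
$$

We have $\|\bar\sigma_u-\bar\sigma_{u'}\|_m\le C_m|u-u'|^{1/2}$ on $[0,h]$. Replacing $\bar\sigma_u$ in the $i$th integral by its initial value $\bar\sigma_{(i)}$ therefore changes $R^X$ by $O(\delta^2)$ in $L^m$. The result is

$$
1+\frac1k\sum_i(\bar\sigma_{(i)}-1)+\frac1k\sum_i\bar\sigma_{(i)}\eta_i,\qquad\eta_i=\frac{c_1|\Delta^n_{2i-1}W^X|}{\sqrt\Delta}-1 .
$$

Both averages are $O(\delta)$ in $L^m$, the second by Burkholder's inequality. This proves the first bound in (5).

By Itô's formula and Assumption 2, $\bar\sigma_{(i)}-1-v^X_0(B_{(2i-2)\Delta}-B_0)$ is $O(h)$ in $L^2$. The variables $\bar\sigma_{(i)}\eta_i-(c_1|e^X_0\Delta^n_{2i-1}B|/\sqrt\Delta-1)$ are martingale differences of $L^2$ norm $O(\sqrt h)$. Their average is thus $O(\sqrt{h/k})=O(\delta^2)$ in $L^2$. This proves the second bound.

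*Step 2: a good event.* Let

$$
\zeta=\sum_{0<s\le h}\big(|\Delta J^X_s|+|\Delta J^Y_s|\big),\qquad\zeta'=\int_0^h\big(|\mu^X_s|+|\mu^Y_s|\big)\,ds .
$$

Assumption 1 and the subadditivity of $x^\gamma\wedge1$ give $\mathbb E_0(\zeta^\gamma\wedge1)\le C\delta^2$. Also $\|\zeta'\|_2\le C\delta^2$.

Let $\Omega_0$ be the event that $V$ has no jump in $(0,h]$ and

$$
\sup_{u\le h}|V^c_u-V_0|\le1,\qquad|R-1|\le\delta^\gamma,\qquad\zeta'\le\delta,\qquad\zeta\le c_0,
$$

where $c_0$ is a small constant. Markov's inequality, with $m\ge2/(1-\gamma)$ in (5), gives $\mathbb P_0(\Omega_0^c)\le C\delta^2$.

Let $\tilde V$ be $\hat V_0$ computed with $J^X$ and $J^Y$ removed from the returns. Since $k\sqrt\Delta\ge1$, on $\Omega_0$ we have

$$
e^{\tilde V-V_0}=R+O(\zeta'),\qquad e^{\hat V_0-V_0}=e^{\tilde V-V_0}+O(\zeta)
$$

coordinatewise, and these quantities lie in $[1/2,2]$. Taking logarithms gives, on $\Omega_0$,

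$$
|\hat V_0-\tilde V|\le C\zeta,\qquad|\tilde V-V_0|\le C(|R-1|+\delta).
$$

Moreover, $\varrho=(\tilde V-V_0-\xi(\Theta_0))\mathbf 1_{\Omega_0}$ satisfies $\|\varrho\|_2\le C\delta^2$ by (5).

*Step 3: proof of (3).* We have $|g|+\delta|\nabla g|\le Cf^*_\delta\le C\|f\|/\delta$. Hence $\Omega_0^c$ contributes at most $C\delta\|f\|$ to (3) and to (4). On $\Omega_0$,

$$
|g(\hat V_0)|\le C\delta^{-2}\|f\|(\zeta\wedge1)+C\big(1+|\tilde V-V_0|/\delta\big)^3f^*_\delta(V_0).
$$

Taking conditional expectations proves (3).

*Step 4: proof of (4).* On $\Omega_0$, by (1),

$$
|g(\tilde V)-g(V_0+\xi(\Theta_0))|\le C\frac{|\varrho|}\delta\Big(1+\frac{|\tilde V-V_0|+|\xi(\Theta_0)|}\delta\Big)^3f^*_\delta(V_0).
$$

The conditional Cauchy–Schwarz inequality and Lemma 1 bound its expectation by $C\delta\|f\|$.

It remains to restore the price jumps. For $M\ge1$ let $F_M(x)=\sup_{|y-x|\le M\delta}f^*_\delta(y)$. By (1),

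$$
F_M(x)^2\le C\delta^{-2}\int_{|z-x|\le2M\delta}f^*_\delta(z)^2\,dz,
$$

so $\|F_M\|\le CM\|f\|$. For $x\in\{1,\frac12,\frac14,\dots\}$, the event $\Omega_0\cap\{x/2<\zeta\le x\}$ has conditional probability at most $C\delta^2x^{-\gamma}$. On this event,

$$
|g(\hat V_0)-g(\tilde V)|\le C(1\wedge x/\delta)\,F_M(V_0),\qquad M=C(\delta^{\gamma-1}+x/\delta).
$$

By Lemma 1, the total contribution is at most

$$
C\delta^2\|f\|\sum_xx^{-\gamma}(1\wedge x/\delta)(\delta^{\gamma-1}+x/\delta)\le C\delta^2\|f\|\,(\delta^{-\gamma}\delta^{\gamma-1}+\delta^{-1})\le C\delta\|f\|.\qquad∎
$$

**Lemma 3.** *We have $\|\mathbb E\Phi_0-p\|\le C\delta$.*

*Proof.* Let $f$ be continuous with compact support. By (4), it suffices to compare $\mathbb Eg(V_0+\xi(\Theta_0))$ with $\mathbb Ef(V_0)$.

Let $n^\theta_s$ be the $N(0,svv^\top)$ density. For a function $U(\theta,x)$, put

$$
Q_sU(\theta,\cdot)=n^\theta_s*U(\theta,\cdot),\qquad[U]_t=\mathbb EU(\Theta_t,V_t).
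$$

Say that kernels $\kappa^\theta$ are of type $(a,s)$ if, with $\ell=\sqrt s$,

$$
|\kappa^\theta|+\ell|\nabla\kappa^\theta|\le a\,\omega_\ell,\qquad|\kappa^\theta-\kappa^{\theta'}|\le a|\theta-\theta'|\,\omega_\ell .
$$

For such kernels, $s\le1$ and $U(\theta,\cdot)=\kappa^\theta*f$, we claim that

$$
\big|[U]_t-[Q_sU]_{t-s}\big|\le Ca\sqrt s\,\|f\|. \tag{6}
$$

Put $t'=t-s$, $I=v_{t'}(B_t-B_{t'})$ and $I'=\int_{t'}^tb_u\,du+\int_{t'}^tv_u\,dB_u$. Then $[Q_sU]_{t'}=\mathbb EU(\Theta_{t'},V_{t'}+I)$. A jump of $V$ in $(t',t]$ has probability at most $Ks$, and $\sup|U|\le Ca\|f\|/\ell$. This event therefore contributes at most $Ca\ell\|f\|$. Off this event, (1) bounds the difference of the integrands by

$$
a\Big(|\Theta_t-\Theta_{t'}|+\frac{|I'-I|}\ell\Big)\Big(1+\frac{|I|+|I'|}\ell\Big)^3f^*_\ell(V_{t'}).
$$

Given $\mathcal F_{t'}$, the first bracket is $O(\ell)$ in $L^2$ and the second has bounded moments. Lemma 1 now gives (6).

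We apply (6) to three families of kernels. Let $G$ be an independent standard normal vector, and put $\eta=\xi(\theta)+\delta G$.

1. The kernels $n^\theta_s$ are of type $(C,s)$.
2. The kernels $\mathbb E\varphi_\delta(\cdot+\xi(\theta))$ are of type $(C,\delta^2)$.
3. For $s\ge\delta^2$, the kernels $\kappa^\theta_s=\mathbb En^\theta_s(\cdot+\eta)-n^\theta_s$ are of type $(C\delta^2/s,s)$.

To check these, note that by ellipticity a derivative of $n^\theta_s$ of order $i\le3$ is bounded by $Cs^{-i/2}\omega_{\sqrt s}$. The same function bounds its Lipschitz constant in $\theta$. This gives the first statement, and the second follows from (1) and (2). For the third, use (1), (2) and the identity

$$
\kappa^\theta_s(z)=\mathbb E\int_0^1(1-w)\,\eta^\top\nabla^2n^\theta_s(z+w\eta)\,\eta\,dw,
$$

which holds because $\mathbb E\eta=0$.

Apply (6) to the first family with $t=-s$, and sum over $s=2^{-i}\delta^2$, $i\ge1$. Since $Q_sf\to f$ uniformly as $s\to0$,

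$$
\mathbb Ef(V_0)=[Q_{\delta^2}f]_{-\delta^2}+O(\delta\|f\|).
$$

Apply (6) once to the second family, with $t=0$, and subtract. This gives

$$
\mathbb Eg(V_0+\xi(\Theta_0))-\mathbb Ef(V_0)=[\kappa_{\delta^2}*f]_{-\delta^2}+O(\delta\|f\|).
$$

Finally, $Q_s(\kappa_s*f)=\kappa_{2s}*f$. Apply (6) to the third family with $t=-s$, for $s=2^i\delta^2\le1$. The errors sum to at most $C\|f\|\sum_s\delta^2/\sqrt s\le C\delta\|f\|$. The remaining term $[\kappa_s*f]_{-s}$ has $s\in(1,2]$ and is $O(\delta^2\|f\|)$ by Lemma 1. The lemma follows by duality. ∎

**Lemma 4.** *If $Nh\ge1$, the covariance kernel $\Gamma$ of $N^{-1}\sum_{j=0}^{N-1}\Phi_j$ satisfies $\|\Gamma\|_{L^2(\mathbb R^4)}\le C/(Nh)$.*

*Proof.* Let $\Psi=h\sum_j\Phi_j$, where the sum runs over at most $\lceil1/h\rceil$ consecutive blocks starting at time $t$. For $u$ in block $j$, the event $|V_u-V_{jh}|\le C\delta$ has $\mathcal F_{jh}$-conditional probability at least $1/2$. Hence, by (1),

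$$
hf^*_\delta(V_{jh})\le C\,\mathbb E_{jh}\int_{jh}^{(j+1)h}f^*_\delta(V_u)\,du .
$$

Combine this with (3) and Lemma 1, and let $f$ range over a countable dense set. We obtain

$$
\|\mathbb E_t\Psi\|\le C\quad\text{a.s.} \tag{7}
$$

For $F\in L^2(\mathbb R^4)$, put $F[\phi,\psi]=\iint F(x,y)\phi(x)\psi(y)\,dx\,dy$ and $\bar F(x)=\|F(x,\cdot)\|$, so that $\|\bar F\|=\|F\|$. By Minkowski's inequality, for $\phi\ge0$,

$$
\Big\|\int|F(x,\cdot)|\,\phi(x)\,dx\Big\|\le\langle\phi,\bar F\rangle. \tag{8}
$$

Take $F\ge0$. For $l>j$ use (7) at time $(j+1)h$, and for $l=j$ use $h\|\Phi_j\|\le Ch/\delta\le C$. Together with (8), this gives

$$
\mathbb E_{(j+1)h}\,h\sum_{l\ge j}F[\Phi_j,\Phi_l]\le C\langle\Phi_j,\bar F\rangle .
$$

Multiply by $h$, sum over $j$ and apply (7) again. The terms with $l<j$ are handled by transposing $F$. Thus

$$
\|\mathbb E_t(\Psi\otimes\Psi)\|_{L^2(\mathbb R^4)}\le C\quad\text{a.s.} \tag{9}
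$$

Split the $N$ blocks into at most $2Nh$ consecutive groups of $\lceil1/h\rceil$ blocks, the last possibly shorter. Call their sums $\Psi_1,\Psi_2,\dots$. For $a<b$ and any $F$, condition at the start of group $b$ and use (9) and (8):

$$
\mathbb EF[\Psi_a,\Psi_b]^2\le C\,\mathbb E\langle\Psi_a,\bar F\rangle^2\le C\|F\|^2 .
$$

The same bound holds when $\Psi_b$ is replaced by an independent copy. The two joint laws are at total variation distance at most $\beta(b-a-1)$. Cauchy–Schwarz therefore gives

$$
\big|\mathbb EF[\Psi_a,\Psi_b]-F[\mathbb E\Psi_a,\mathbb E\Psi_b]\big|\le C\beta(b-a-1)^{1/2}\|F\|\le C(b-a)^{-3/2}\|F\| .
$$

So $\|\mathrm{Cov}(\Psi_a,\Psi_b)\|\le C(1+|a-b|)^{-3/2}$, where the case $a=b$ follows from (7) and (9). Sum over $a,b$ and divide by $(Nh)^2$. ∎

**Proof of Theorem 1.** We have $Nh\ge T/(8q)$. Replacing the batches by independent copies changes probabilities by at most $2q\beta(Nh)$, which is below $\varepsilon/2$ for large $T$. The $G_i$ are then independent and identically distributed.

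Expand the product that defines $G_i$. Two of the four terms have the form treated in Lemma 4. The other two have that form for the *decoupled model*, which takes $(X,V^X)$ and $(Y,V^Y)$ from two independent copies of the original model. In the product filtration, this model satisfies Assumptions 1–3 with a larger $K$. In particular, its volatility diffusion matrix is diagonal with entries at least $1/K$. Its density is $p_X\otimes p_Y$.

Let $\bar G=\mathbb EG_1$, and let $\Gamma_G$ be the covariance operator of $G_1$. Lemma 3, applied to both models, gives

$$
\|\bar G-(p-p_X\otimes p_Y)\|\le C\delta. \tag{10}
$$

As a positive operator, $\Gamma_G$ is bounded by the sum of four covariance operators covered by Lemma 4. Hence $\|\Gamma_G\|_{HS}\le C/T$. By independence, for $i\neq j$,

$$
\mathbb E\big(S_{ij}-\|\bar G\|^2\big)^2=2\langle\bar G,\Gamma_G\bar G\rangle+\|\Gamma_G\|_{HS}^2\le C\big(\|\bar G\|^2T^{-1}+T^{-2}\big).
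$$

Chebyshev's inequality and (10) prove the first assertion. The second follows by treating the cases $\mathfrak d\le r_{T,n}$ and $\mathfrak d>r_{T,n}$ separately. ∎

**Proof of Theorem 2.** (i) The estimates $\hat V^X_j$ are jointly independent of the estimates $\hat V^Y_j$. Replace the $2q$ batches of the latter by independent copies, at a cost of at most $2q\beta(Nh)$ in total variation.

Exchanging the $Y$-batches $2i-1$ and $2i$ now preserves the joint law. It changes $G_i$ into $-G_i$ and leaves the other $G_j$ unchanged. The law of $(G_1,\dots,G_q)$ is thus invariant under sign changes. On each orbit, the proportion of points with $\hat\pi\le\alpha$ is at most $\alpha$, which proves (i).

(ii) If $C'$ is large, all $S_{ij}$ with $i\ne j$ are positive on the event of Theorem 1. Only the two constant sign vectors are then counted, so $\hat\pi=2^{1-q}$. ∎

**Proof of Proposition 1.** Given $\mathcal G$, the two sequences use increments of $(L^X,L^Y)$ over disjoint intervals, so they are conditionally independent. The conditional law of the first depends only on $(X',c^X)$, and that of the second only on $(Y',c^Y)$. These two pairs are independent. ∎

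**A reference family.** The remaining proofs use the following models. Let $p_0(x)=\frac12\operatorname{sech}^2x$. For $\lambda\ge1$ and $0\le\eta\lambda\le1/2$, put

$$
p_{\eta,\lambda}(x)=p_0(x_1)p_0(x_2)\,(1+\eta\sin\lambda x_1\sin\lambda x_2).
$$

Let $V$ be the stationary diffusion with identity diffusion matrix and drift $b=\frac12\nabla\log p_{\eta,\lambda}$. Let $dZ=\sigma^ZdW^Z$, with $W^X,W^Y,V$ independent.

The drift differs from $(-\tanh x_1,-\tanh x_2)$ by at most $\eta\lambda$. Hence $|b|\le2$ and $x\cdot b(x)\le2-|x|/2$. For a small absolute $c$, the function $\exp(c\sqrt{1+|x|^2})$ is then a common Lyapunov function, and Girsanov's theorem gives a common minorization on each ball. By Harris' theorem (Hairer and Mattingly, 2011), these two conditions imply geometric ergodicity with constants depending only on those in the conditions. So $\beta(t)\le Ce^{-ct}$ uniformly, and the models belong to $\mathcal P_0$.

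Both marginals of $p_{\eta,\lambda}$ equal $p_0$, so

$$
\mathfrak d=\eta\int p_0(x)^2\sin^2(\lambda x)\,dx\ge c\eta. \tag{11}
$$

Write $U$ for the process with $\eta=0$. Its coordinates are independent and reversible. For a frequency $\lambda$, put

$$
w(x)=\lambda(x_1+x_2),\qquad f(x)=f_1(x_1)f_1(x_2),\qquad f_1(x)=p_0(x)e^{i\lambda x},\qquad\chi(\lambda)=\int p_0(x)^2e^{i\lambda x}dx .
$$

Then $\chi(0)>0$ and $|\chi(\lambda)|\le C/\lambda$. In any model in $\mathcal P$, Cauchy–Schwarz gives

$$
\mathfrak d\ge c\,\big|\mathbb Ef(V_0)-\mathbb Ef_1(V^X_0)\,\mathbb Ef_1(V^Y_0)\big|. \tag{12}
$$

**Proof of Theorem 3.** Part (ii) follows from (10), because $\bar G$ depends only on the law of the returns. We prove (i) with $\lambda=1/\delta$.

*The dependent model.* Take

$$
V^X=U^X+\delta^2\cos w(U),\qquad V^Y=U^Y,\qquad dZ=\sigma^ZdW^Z,
$$

with $W^X,W^Y,U$ independent. The map $x\mapsto\delta^2\cos w(x)$ has first derivatives $O(\delta)$ and second derivatives $O(1)$. By Itô's formula the drift of $V$ is bounded, and its loading is a Lipschitz function of $U$ within $O(\delta)$ of the identity. The model is therefore in $\mathcal P_0$.

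A Taylor expansion gives

$$
\mathbb Ef(V_0)=\mathbb E\big[f(U_0)(1+i\delta\cos w(U_0))\big]+O(\delta^2)=\tfrac i2\,\delta\,\chi(0)^2+O(\delta^2).
$$

Each marginal factor in (12) is $O(\delta)$. Hence $\mathfrak d\ge c\delta$.

*The independent model.* Take $V=U$ and leave $Y$ unchanged. We construct the drift of $X$ on each sampling interval, using its own time variable $u\in[0,\Delta]$. Let $\sigma=e^{U^X}$, and let $\tilde\sigma=\sigma e^{\delta^2\cos w(U)}$ be the volatility of the dependent model. Define

$$
A_u=\int_0^u\sigma_t^2\,dt,\qquad D_u=\int_0^u(\tilde\sigma_t^2-\sigma_t^2)\,dt,\qquad s_u=A_u+\frac u\Delta D_u,\qquad\kappa_u=\frac{s_u'-\sigma_u^2}{2s_u}.
$$

These processes are adapted. Since $|D_u|\le C\delta^2A_u$ and $|D'_u|\le C\delta^2\sigma_u^2$,

$$
\tfrac12A_u\le s_u\le2A_u,\qquad|\kappa_u|\le\frac{C\delta^2}\Delta\Big(1+\frac{u\sigma_u^2}{A_u}\Big).
$$

Let the price change $\Xi_u$ since the start of the interval solve

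$$
d\Xi_u=\kappa_u\Xi_u\,du+\sigma_u\,dW^X_u,\qquad\Xi_0=0 .
$$

Given $U$, the variable $\Xi_u$ is centered Gaussian. Its variance solves $y'=2\kappa y+\sigma^2$ with $y_0=0$, so it equals $s_u$. In particular, the return has variance $s_\Delta=\int_0^\Delta\tilde\sigma_t^2\,dt$. Given $U$, the returns in the two models are therefore independent Gaussian variables with the same variances. Their laws agree, and Assumption 3 follows.

It remains to check the drift $\mu^X_u=\kappa_u\Xi_u/\sigma_u$. Let $O$ be the oscillation of $U^X$ over the interval. Conditionally on the past at its start,

$$
\mathbb E(\mu^X_u)^2=\mathbb E\big[\kappa_u^2s_u/\sigma_u^2\big]\le C\,\frac{\delta^4}{\Delta}\,\mathbb Ee^{6O}\le C,
$$

because $\delta^4=\Delta$. The tower property gives Assumption 1. ∎

**Proof of Theorem 4.** The upper bounds follow from Theorem 1 and the threshold test. For a lower bound, it suffices to find an alternative whose returns are at total variation distance less than $1-2\alpha$ from those of a model with independent volatility processes.

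Take the reference family with $\lambda=1$. By Girsanov's theorem, its Kullback–Leibler divergence on $[0,T]$ from the model with $\eta=0$ is at most $\eta^2(1+T/2)$. Pinsker's inequality and (11) give $\rho^*\ge cT^{-1/2}$ in both classes. Together with Theorem 3(i), this proves part (i).

For part (ii), the null is the reference model $V=U$. Put

$$
\tau=\sqrt\Delta,\qquad\Lambda=36(a+1)\log(1/\Delta),\qquad\lambda=\sqrt{\Lambda/\tau},\qquad\eta=1/\lambda .
$$

*Step 1: construction.* Take an independent Poisson process of rate $1/\tau$. Keep each point $s$ that has no other point in $[s-2\tau,s)$, and call $[s,s+2\tau]$ a window. The windows are disjoint, and their starting points have intensity $e^{-2}/\tau$.

Given the windows and the values of $U$ outside their interiors, the pieces of $U$ inside them are independent bridges. We obtain $V$ by multiplying the law of each bridge by the following density, written in the window's own time:

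$$
H=1+\eta\big\{\cos w(U_\tau)-m(U_0,U_{2\tau})\big\},\qquad m(x,y)=\mathbb E\big[\cos w(U_\tau)\mid U_0=x,\ U_{2\tau}=y\big].
$$

The density $H$ has mean one given the end points, and $|H-1|\le2\eta\le1/2$. The process $V$ is stationary. Its mixing coefficient at lag $t>4\tau$ is at most that of $U$ at lag $t-4\tau$.

By Girsanov's theorem and Itô's formula, a bridge of $U$ is a Brownian bridge weighted by the normalized version of

$$
\exp\int_0^{2\tau}\big(\operatorname{sech}^2U^X_u+\operatorname{sech}^2U^Y_u\big)\,du. \tag{13}
$$

A Brownian bridge is the linear interpolation of its end points plus a process whose law does not depend on them. Hence $m(x,\cdot)$ is $C\lambda$-Lipschitz. The semigroup of $U$ does not increase Lipschitz constants, because $-\tanh$ is decreasing.

It follows that the martingale $\mathbb E[H\mid U_{u'},\,0\le u'\le u]$ has a Brownian integrand bounded by $C\eta\lambda=C$. This martingale is at least $1/2$. The end points keep their law, so the windows can be tilted in time order. By Girsanov's theorem, $V$ has identity diffusion matrix and bounded drift in the filtration enlarged by the Poisson process. With independent price drivers, the model is in $\mathcal P_0$.

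*Step 2: indistinguishability.* Condition on the Poisson process, and tilt the windows that meet $[0,T]$ one at a time. There are at most $T/(2\tau)+2$ of them.

For a given window, condition on the volatility path outside its interior. Let $L$ be the product Gaussian density of the observed returns given the whole volatility path. Put

$$
\epsilon_*=\big\|\mathbb E[e^{iw(U_\tau)}L]\big\|_{L^1},
$$

where the expectation is over the untilted bridge and the norm is over the data. Since $L$ integrates to one, $|m|\le\epsilon_*$. Tilting this window thus changes the density of the data by at most $2\eta\epsilon_*$ in $L^1$.

Under the Brownian bridge, write $U^X=U^\circ+z\psi$. Here $\psi$ is the tent function on $[0,2\tau]$ with $\psi(\tau)=1$, and $z\sim N(0,\tau/2)$ is independent of $(U^\circ,U^Y)$. In the integral over $z$, move the contour to $z+i\vartheta$ with $\vartheta=\lambda\tau/18$. For small $\Delta$ we have $\vartheta\le\pi/8$.

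Each affected return variance now has argument in $[0,2\vartheta]$. For fixed data the integrand is holomorphic in the strip. It is bounded there by a Gaussian function times $Ce^{C|z|}$, which justifies the move. The factors change as follows.

- The modulus of $e^{iw(U_\tau)}$ becomes $e^{-\lambda\vartheta}$.
- The modulus of the density of $z$ is multiplied by $e^{\vartheta^2/\tau}$.
- The normalized weight (13) stays bounded.
- At most $4/\tau$ return densities are affected. A Gaussian density with complex variance $y$, $\operatorname{Re}y>0$, has $L^1$ norm $(\cos\arg y)^{-1/2}$. Here this is at most $(\cos2\vartheta)^{-1/2}\le e^{2\vartheta^2}$.

Therefore, uniformly in the conditioning,

$$
|m|\le\epsilon_*\le C\exp(-\lambda\vartheta+9\vartheta^2/\tau)=Ce^{-\Lambda/36}=C\Delta^{a+1}.
$$

The total variation distance between the two laws of the returns is at most $C(T/\tau)\Delta^{a+1}\le C\Delta^{1/2}$.

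*Step 3: size of the dependence.* Conditioning on the position of time $0$ in a window gives

$$
\mathbb Ef(V_0)-\mathbb Ef(U_0)=\frac{e^{-2}\eta}\tau\int_0^{2\tau}\mathbb E\big[f(U_u)\{\cos w(U_\tau)-m(U_0,U_{2\tau})\}\big]\,du .
$$

The process $U$ is reversible and has bounded drift. Given $U_u$, the difference $U_\tau-U_u$ can therefore be represented as an independent $N(0,|u-\tau|I_2)$ vector plus a term bounded by $C\tau$. The integrand equals

$$
\tfrac12e^{-\lambda^2|u-\tau|}\big\{\chi(0)^2+\chi(2\lambda)^2\big\}+O(\lambda\tau)+O(\Delta^{a+1}).
$$

We have $\lambda\tau=o(1/\Lambda)$ and $\mathbb Ef(U_0)=O(\eta^2)=o(\eta/\Lambda)$. Integration gives

$$
\mathbb Ef(V_0)=\big(e^{-2}\chi(0)^2+o(1)\big)\,\eta/\Lambda .
$$

The law of $V_0$ has density $1+O(\eta)$ with respect to that of $U_0$, so each marginal factor in (12) is $O(\eta)$. Thus $\mathfrak d\ge c\eta/\Lambda=c\,\Delta^{1/4}\Lambda^{-3/2}$, which proves (ii). ∎

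**Proof of Proposition 2.** Take the reference family with $\lambda=2\log T$ and $\eta=1/(2\lambda)$. By (11), $\mathfrak d\ge c/\log T$. The difference of Laplace transforms equals $\eta\,I(u)I(v)$, where

$$
I(u)=\operatorname{Im}\int e^{-ue^{2x}}p_0(x)e^{i\lambda x}\,dx .
$$

On the strip $0\le\operatorname{Im}x\le\pi/4$, the density $p_0$ is holomorphic and decays exponentially, and $|e^{-ue^{2x}}|\le1$. Moving the contour to the upper edge gives $|I(u)|\le Ce^{-\pi\lambda/4}$ for all $u\ge0$. The difference is therefore at most $CT^{-\pi}$. ∎

## References

Albert, M., Laurent, B., Marrel, A., Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Annals of Statistics* 50, 858–879.

Berrett, T. B., Kontoyiannis, I., Samworth, R. J. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Annals of Statistics* 49, 2457–2490.

Boguslavskaya, E. (2027). Testing independence from one pair of paths. arXiv:2612.50788.

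Canay, I. A., Romano, J. P., Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Castellana, J. V., Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Processes and their Applications* 21, 179–193.

Christensen, K., Liu, W., Liu, Z., Potiron, Y. (2026). The realized copula of volatility. arXiv:2604.15811.

Christensen, K., Thyrsgaard, M., Veliyev, B. (2019). The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing. *Journal of Econometrics* 212, 556–583.

Dalalyan, A., Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields* 137, 25–47.

Feng, X., Jiang, Y., Liu, Z., Meng, Z. (2025). On the realized joint Laplace transform of volatilities with application to test the volatility dependence. arXiv:2503.02283.

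Fournier, N., Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 343–360.

Geman, D., Horowitz, J., Rosen, J. (1984). A local time analysis of intersections of Brownian paths in the plane. *Annals of Probability* 12, 86–107.

Gretton, A., Bousquet, O., Smola, A., Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. In *Algorithmic Learning Theory*, 63–77. Springer.

Hairer, M., Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Jacod, J., Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics* 42, 1131–1144.

Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Kutoyants, Y. A. (2010). On the goodness-of-fit testing for ergodic diffusion processes. *Journal of Nonparametric Statistics* 22, 529–543.

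Li, J., Todorov, V., Tauchen, G. (2013). Volatility occupation times. *Annals of Statistics* 41, 1865–1891.

Shekhar, S., Kim, I., Ramdas, A. (2023). A permutation-free kernel independence test. *Journal of Machine Learning Research* 24.

Todorov, V., Tauchen, G. (2012). The realized Laplace transform of volatility. *Econometrica* 80, 1105–1127.

Yao, S., et al. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.
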